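# Drawing optimal confidence intervals from an incomplete summary of quadratic systematic uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what confidence level can be guaranteed when $p$ systematic uncertainties are reported only through first and diagonal second derivatives. We solve this problem for one channel with an additive parameter of interest, a quadratic response and Gaussian errors. After the sign of the usual second-order shift is reversed, the interval of $z$ standard errors fails with probability at most an explicit function $\alpha(z)\sim\sqrt{2/(\pi e)}/z$, for every $p$. As $p\to\infty$, no method that is as short for linear responses does better, even with $o(p^2)$ further simulations fixed in advance. A guaranteed 95% interval thus requires 9.63 standard errors. The guarantee extends to many small non-Gaussian uncertainties with bounded sixth moments, using an explicitly corrected error. With a control channel and no statistical error, no fixed multiple of the post-fit error has a positive guarantee uniformly in $p$. Gaussian confidence levels are recovered by adding a term computed from randomly chosen simulations.

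## 1 Introduction

A measurement at the LHC can depend on thousands of nuisance parameters. Their effect is usually evaluated by varying them one at a time, and a reader outside the collaboration sees at best the outcome of these variations. It is therefore important to know which conclusions such a summary can support.

Fichet [1] proposed a definite summary on the basis of second-order error propagation and the central limit theorem (CLT). For $N$ channels and $p$ sources it has $(2N+1)p$ entries: the magnitudes of the sources, and the first and diagonal second derivatives of the event numbers. The first derivatives give the combined error, while the second derivatives shift the central value. Mixed derivatives are dropped by a power-counting argument. This approach was developed in [2], a linearised one appears in [3], and a bias caused by an omitted mixed term is observed in [4].

A reader of the summary cannot check the power counting. We therefore ask: *which interval should this reader quote, and how often can it fail, if the mixed derivatives are arbitrary?*

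When the quadratic function is known, related problems have been studied extensively. The disagreement between Bayesian and frequentist second-order shifts goes back to Stein [5], and trace corrections enter the approximate intervals of [6]. Asymptotic intervals under conditions on the spectrum are obtained in [7]. Tests that use the geometry of the known function are constructed in [8, 9], and Ref. [9] also excludes regular estimation near points where the gradient vanishes. The law of the Wald statistic at such points is studied in [10]. To our knowledge, neither the exact worst-case coverage of the bias-corrected interval nor the optimal interval for a partly unknown Hessian has been determined. We obtain both, with no condition on the spectrum or on the gradient.

Throughout, the response is exactly quadratic, the parameter of interest is additive, and the statistical error is Gaussian with known variance. The elementary uncertainties are Gaussian except in Sec. 2.4. Our statements concern frequentist coverage, and do not contradict the Bayesian derivation of [1] under its own power counting.

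The guarantee is derived in Sec. 2. In Sec. 3 we prove that it is optimal as $p\to\infty$, treat a control channel, and describe a remedy. Sec. 4 contains numerical values and two examples.

## 2 Drawing an interval from the summary

### 2.1 Parametrisation

Let $\delta\in\mathbb R^p$ be the true value of the standardised nuisance parameters. The calibrations provide a nominal value $\hat\delta$ and the main measurement provides a number $y$, with
$$
\hat\delta=\delta+g,\qquad y=\theta+f(\delta)+\sigma g_0 . \tag{1}
$$
Here $g_0,g_1,\dots,g_p$ are independent standard normal variables, $\sigma\ge0$ is known, and the *response* $f$ is a polynomial of degree at most two. One may think of $y$, $\theta$ and $f$ as the logarithms of the observed event number, the signal strength and the expected event number at unit strength.

In the notation of [1],
$$
f(\hat\delta+x)=f(\hat\delta)+\Delta_1\cdot x+x^t\Delta_2\,x,
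$$
with $\Delta_2$ symmetric. The vector $\Delta_1$ is evaluated at the nominal point and is therefore random. Writing $b=\nabla f(\delta)$, we have $\Delta_1=b+2\Delta_2g$. We denote the operator and Frobenius norms by $\|\cdot\|$ and $\|\cdot\|_F$, and the standard normal density and distribution function by $\varphi$ and $\Phi$.

Fix a linear space $\mathcal M$ of symmetric matrices containing the identity $\mathbf 1$. Let $\Pi$ be the orthogonal projection onto $\mathcal M$ for the trace inner product. The *summary* is
$$
\mathcal R=\big(\hat\delta,\ f(\hat\delta),\ y,\ \Delta_1,\ \Pi\Delta_2\big). \tag{2}
$$
The proposal of [1] corresponds to the diagonal matrices. A further simulation at $\hat\delta+v$, with $v$ fixed in advance, adds $vv^t$ to $\mathcal M$. A *rule* is a measurable assignment of an interval to each summary. Its *failure probability* is the probability that the interval misses $\theta$, at fixed $(\theta,\delta,f)$.

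The simplest rules are the intervals $\hat\theta_\kappa\pm z\Delta$, where
$$
\hat\theta_\kappa=y-f(\hat\delta)-\kappa\operatorname{tr}\Delta_2,\qquad \Delta^2=\sigma^2+|\Delta_1|^2 . \tag{3}
$$
Linear propagation gives $\kappa=0$. Averaging the response over the prior, as in [1], gives $\kappa=1$. Since the bias of $\hat\theta_\kappa$ is $-(1+\kappa)\operatorname{tr}\Delta_2$, we reverse the sign and use $\hat\theta\equiv\hat\theta_{-1}$. Then
$$
\theta-\hat\theta=F(g_0,g)\equiv b\cdot g+g^t\Delta_2g-\operatorname{tr}\Delta_2-\sigma g_0,\qquad \Delta=|\nabla F| . \tag{4}
$$
The problem is thus to compare a centred quadratic polynomial with the length of its gradient.

The hypothesis of many small sources is expressed by the smallness of
$$
\tau=\frac{\max_i\big(b_i^2+(\Delta_2^2)_{ii}\big)}{\sigma^2+|b|^2+\|\Delta_2\|_F^2}. \tag{5}
$$
We disregard the trivial case in which the denominator vanishes.

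### 2.2 Error propagation for a single source

Let $Z$ be standard normal. A centred polynomial of degree two in $Z$ has the form $h=\lambda(X^2-1-\mu^2)$, where $X=Z+\mu$. By symmetry we may take $\mu\ge0$. The inequality $|h|\le z|h'|$ reads $|X^2-1-\mu^2|\le2z|X|$, and its probability is
$$
\mathcal C(z,\mu)=\Pr\big(R-z\le|Z+\mu|\le R+z\big),\qquad R=\sqrt{1+\mu^2+z^2}. \tag{6}
$$
We define
$$
\alpha(z)=1-\inf_{\mu\ge0}\mathcal C(z,\mu). \tag{7}
$$
The limit $\mu\to\infty$ is the linear case and shows that $\alpha(z)\ge2\Phi(-z)$.

**Lemma 1.** *For every $\mu\ge0$, the function $z\mapsto\mathcal C(z,\mu)$ is concave on $[0,\infty)$. The function $\alpha$ is continuous on $(0,\infty)$, and $z\alpha(z)\to\sqrt{2/(\pi e)}$ as $z\to\infty$.*

The proof is given in App. A.

### 2.3 Error combination

We now show that combining sources never produces a case worse than (7).

**Theorem 1.** *Let $F$ be a polynomial of degree at most two in any number of independent standard normal variables, with ${\rm E}F=0$. For every $z>0$,*
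$$
\Pr\big(|F|>z|\nabla F|\big)\le\alpha(z). \tag{8}
$$
*In particular, in the model (1), the interval $\hat\theta\pm z\Delta$ fails with probability at most $\alpha(z)$ for all $p,\sigma,\theta,\delta$ and all quadratic responses.*

The CLT cannot give this bound, because $F$ need not be nearly normal even when $\tau$ is small. We instead decompose the Gaussian law into low-dimensional Gaussian laws under which $F$ remains centred.

This technique comes from Eldan's stochastic localisation [11]. Klartag [12] used such Gaussian decompositions for holomorphic maps, and Eldan, Koehler and Zeitouni [13] constructed expectation-preserving ones for Ising models. The next lemma is an adaptation of their idea, for which we give an elementary proof.

**Lemma 2.** *Let $F_1,\dots,F_N$ be polynomials of degree at most two on $\mathbb R^d$, $d>N$, with quadratic parts $x^tA_Ix$ and zero standard Gaussian means. There are a random vector $m$ and a random $d\times N$ matrix $V$, with $\|V\|\le1$, such that:*

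- *$m+V\zeta$ is standard normal when $\zeta$ is standard normal in $\mathbb R^N$ and independent of $(m,V)$;*
- *almost surely, $F_I(m)+\operatorname{tr}(V^tA_IV)=0$ for every $I$.*

*Proof.* Fix $\varepsilon>0$ and start from $m_0=0$, $\Gamma_0=\mathbf 1$. If $\Gamma_k$ has at least $N+1$ eigenvalues not smaller than $\varepsilon$, choose measurably a unit vector $u_k$ in the span of their eigenvectors, orthogonal to all the $\nabla F_I(m_k)$. Otherwise put $u_k=0$. With independent standard normal variables $\xi_k$, set
$$
m_{k+1}=m_k+\sqrt\varepsilon\,\xi_ku_k,\qquad \Gamma_{k+1}=\Gamma_k-\varepsilon u_ku_k^t .
$$
The choice of $u_k$ ensures $0\preceq\Gamma_{k+1}\preceq\mathbf 1$. Averaging $\mathcal N(m_{k+1},\Gamma_{k+1})$ over $\xi_k$ gives $\mathcal N(m_k,\Gamma_k)$. The mixture of the laws $\mathcal N(m_k,\Gamma_k)$ is therefore standard normal for every $k$.

Each step with $u_k\ne0$ lowers the trace by $\varepsilon$, so there are at most $d/\varepsilon$ such steps. The quantity $G_{I,k}=F_I(m_k)+\operatorname{tr}(A_I\Gamma_k)$ starts at zero and satisfies
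$$
G_{I,k+1}-G_{I,k}=\varepsilon(\xi_k^2-1)\,u_k^tA_Iu_k .
$$
These are martingale increments. Hence the final value has second moment at most $2d\varepsilon\|A_I\|^2$.

The laws of the final pairs are tight as $\varepsilon\to0$, because ${\rm E}|m_k|^2\le d$. Let $(m,\Gamma)$ be a subsequential limit in law. The mixture of the $\mathcal N(m,\Gamma)$ is still standard normal, $\Gamma$ has rank at most $N$, and $F_I(m)+\operatorname{tr}(A_I\Gamma)=0$. Writing $\Gamma=VV^t$ completes the proof. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $N=1$, adding a dummy variable if necessary, and condition on $(m,V)$. The polynomial $h(Z)=F(m+VZ)$ is centred, and $|h'(Z)|\le|\nabla F(m+VZ)|$. The conditional probability of the event in (8) is thus at most $\Pr(|h|>z|h'|)$. This equals $1-\mathcal C(z,\mu)$ for some $\mu$ if $h$ has degree two, and is at most $2\Phi(-z)$ otherwise. Averaging over $(m,V)$ gives (8). ∎

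### 2.4 Shape of the elementary uncertainties

A central conclusion of [1] is that the shapes of many small uncertainties are irrelevant. An analogue holds for the guarantee (8).

In this subsection the $g_i$, $i\ge1$, are independent with mean zero and variance one, but have arbitrary shapes. Put $\gamma_i={\rm E}g_i^3$ and $k_i={\rm E}g_i^4$, and define
$$
\Delta_*^2=\sigma^2+\sum_i\Big[\big((\Delta_1)_i+\gamma_i(\Delta_2)_{ii}\big)^2+\max(k_i-\gamma_i^2-5,\,0)\,(\Delta_2)_{ii}^2\Big]. \tag{9}
$$
This involves only the derivatives reported in [1].

**Theorem 2.** *Fix $z>0$ and $M<\infty$. Along any sequence of such models with quadratic responses, $\max_i{\rm E}g_i^6\le M$ and $\tau\to0$,*
$$
\limsup\ \Pr\big(|\hat\theta-\theta|>z\Delta_*\big)\le\alpha(z).
$$

The proof is given in App. B. For symmetric shapes with kurtosis at most five, such as the flat and triangular ones, $\Delta_*=\Delta$ and the interval is unchanged.

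## 3 Limits of any fixed summary

The slow decay of $\alpha(z)$ might suggest that the rule (3) makes poor use of the summary. For instance, it ignores the direction of $\Delta_1$, and uses only the trace of $\Pi\Delta_2$. We show that the remaining information cannot improve the worst case.

### 3.1 Signal strength fit

Some limit on the length of the interval is needed. We impose it only for *linear* responses, for which $\Delta$ is not random and is the true standard deviation. Requiring coverage over a large class and shortness over a small one is a standard formulation in nonparametric statistics [14].

**Theorem 3.** *Consider the Gaussian model (1), with $z>0$ and $\sigma\ge0$ fixed and $\dim\mathcal M=o(p^2)$. For each $p$, take any rule whose expected length is at most $2z\Delta$ for all $\theta,\delta$ and all linear responses. Then*
$$
\liminf_{p\to\infty}\ \sup_{\theta,\delta,f}\ \Pr(\text{failure})\ge\alpha(z), \tag{10}
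$$
*where $f$ ranges over quadratic responses. This remains true if the supremum is restricted to $\Pi\Delta_2=0$ and $\tau\le\tau_0$, for any fixed $\tau_0>0$.*

Together with Theorem 1, this identifies $\alpha(z)$ as the limiting minimax failure probability, attained by $\hat\theta\pm z\Delta$. The order $p^2$ cannot be increased: a space of dimension $p(p+1)/2$ reveals $\Delta_2$, and Proposition 5 below then applies.

The proof spreads the single source of Sec. 2.2 over all $p$ coordinates and subtracts its visible part. The subtraction leaves a small imprint on $\Delta_1$, which we conceal with a random linear term. Wide priors on locations and scales are used as in the Hunt–Stein argument [15].

*Proof.* Fix $\mu\ge0$. We draw $(\theta,\delta,f)$ at random and bound the average coverage. The symbol $o_P(1)$ denotes a term that tends to zero in probability as $p\to\infty$.

*The hidden direction.* Let $e$ be uniform on $\{\pm p^{-1/2}\}^p$ and put $B=\Pi(ee^t)$. Since $\mathbf 1\in\mathcal M$, we have $\operatorname{tr}B=1$, and
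$$
B=\mathbf 1/p+\Pi(ee^t-\mathbf 1/p)
$$
is an orthogonal sum. For a symmetric matrix $H$ with $\|H\|_F=1$, the variable $\sum_{i\ne j}H_{ij}e_ie_j$ has second moment at most $2/p^2$. Summing over an orthonormal basis of $\mathcal M$ gives
$$
{\rm E}\|B\|_F^2\le\epsilon^2\equiv\frac1p+\frac{2\dim\mathcal M}{p^2}\longrightarrow0 . \tag{11}
$$

*The response.* Put $T=\epsilon^{-1/3}$, with $p$ large enough that $T>1$. Draw $\log t$ and $\log|\lambda|$ uniformly from $[\log T,2\log T]$, give $\lambda$ a uniform random sign, and draw a standard normal vector $g'$. All these choices are independent. With $s=\sqrt{t^2-1}$, define
$$
f(\delta+x)=c+\lambda\big[\,2\mu\,e\cdot x-2s\,x^tBg'+x^t(ee^t-B)x\,\big]. \tag{12}
$$
The parameters $\delta,c,\theta$ will be chosen below.

We have $\Pi\Delta_2=0$ and ${\rm E}[t^2\|B\|_F^2]\le T^4\epsilon^2\to0$. Thus $b/\lambda$ and $\Delta_2/\lambda$ differ from $2\mu e$ and $ee^t$ by $o_P(1)$, in Euclidean and Frobenius norm respectively. It follows that $\tau=o_P(1)$.

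Put $Z=e\cdot g$ and $X=Z+\mu$. Then
$$
\begin{aligned}
\Delta_1&=2\lambda\big[Xe-B(g+sg')\big],\\
\theta-\hat\theta&=\lambda\big[X^2-\mu^2-g^tBg-2s\,g^tBg'\big]-\sigma g_0 .
\end{aligned} \tag{13}
$$
Each of $g^tBg-1$, $s\,g^tBg'$ and $|B(g+sg')|$ has second moment at most $2T^4\epsilon^2$. Also $\sigma/|\lambda|\to0$. Therefore
$$
\frac{\theta-\hat\theta}{\Delta}=S+o_P(1),\qquad S=\operatorname{sgn}(\lambda)\,\frac{X^2-1-\mu^2}{2|X|}. \tag{14}
$$
The variable $S$ is a function of $\omega=(Z,\operatorname{sgn}\lambda)$. It is symmetric, and $\Pr(|S|\le L)=\mathcal C(L,\mu)$. By Lemma 1 its density is nonincreasing on the positive axis. Consequently,
$$
\Pr(S\in J)\le\mathcal C(L,\mu)\quad\text{for every interval $J$ of length }2L. \tag{15}
$$

*The gradient does not reveal $\omega$.* Condition on a value of $\omega$ with $X\ne0$. This leaves the law of $(e,t,|\lambda|)$ unchanged, since $Z$ is standard normal for every $e$. Given these three variables as well,
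$$
g+sg'\sim\mathcal N(Ze,\ t^2\mathbf 1-ee^t).
$$
This law differs from $\mathcal N(0,t^2\mathbf 1)$ only along $e$. Their total variation distance is that between $\mathcal N(Z/t,1-t^{-2})$ and $\mathcal N(0,1)$, and tends to zero uniformly for $t\ge T$.

We may thus replace $g+sg'$ by $tW$, where $W$ is an independent standard normal vector. The gradient becomes
$$
2|\lambda X|\Big[e'-\frac{t}{|X|}BW'\Big],\qquad e'=\operatorname{sgn}(\lambda X)\,e,\quad W'=\operatorname{sgn}(\lambda)\,W .
$$
The pair $(e',W')$ has the same law as $(e,W)$, and $B=\Pi(e'e'^t)$. The two factors $|X|$ translate the uniform laws of $\log|\lambda|$ and $\log t$. Removing them costs at most $2\big|\log|X|\big|/\log T$ in total variation.

Let $\nu$ be the law of $2|\lambda|(e-tBW)$, which does not depend on $\omega$. The law of $\omega$ does not depend on $p$. By dominated convergence, the law of $(\omega,\Delta_1)$ is therefore within $o(1)$ in total variation of the product of the law of $\omega$ with $\nu$.

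*The rest of the summary does not reveal $\omega$.* Draw $(\delta,c,\theta+c)$ uniformly from a cube, independently of all the other variables. The triple $(\hat\delta,f(\hat\delta),y)$ is this uniform vector translated by a function of the other variables. For a large enough cube, depending on $p$, we can replace the triple by an independent uniform vector at a cost of at most $1/p$ in total variation.

The same argument applies to the linear responses $f(\delta+x)=c+b\cdot x$ with $b\sim\nu$. Use a cube large enough for both, and call the summary of this linear model $\mathcal R_0$. We have shown that $(\omega,\mathcal R)$ is within $o(1)$ in total variation of $(\omega,\mathcal R_0)$, where $\mathcal R_0$ is independent of $\omega$.

*The coverage.* Subtract $\hat\theta$ from the interval given by the rule and divide by $\Delta$, which is almost surely positive. This gives an interval $J(\mathcal R)$ of length $2L(\mathcal R)$. The hypothesis on linear responses implies ${\rm E}L(\mathcal R_0)\le z$.

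For $\eta>0$, let $J^\eta$ be $J$ extended by $\eta$ at both ends. Then
$$
\begin{aligned}
\Pr(\text{coverage})&\le\Pr\big(S\in J^\eta(\mathcal R)\big)+o(1)\\
&=\Pr\big(S\in J^\eta(\mathcal R_0)\big)+o(1)\\
&\le{\rm E}\,\mathcal C\big(L(\mathcal R_0)+\eta,\mu\big)+o(1)\\
&\le\mathcal C(z+\eta,\mu)+o(1).
\end{aligned}
$$
The four steps use (14), the total variation estimate, (15), and Jensen's inequality with Lemma 1.

The event $\tau>\tau_0$ has vanishing probability and can be discarded. The largest failure probability is at least the average one. Letting $p\to\infty$, then $\eta\to0$, and optimising over $\mu$ proves (10). ∎

The responses (12) describe measurements dominated by systematic uncertainties, in which $\|\Delta_2\|$ is comparable to $\Delta$. They lie outside the power counting of [1], although no source dominates and every reported second derivative is zero.

### 3.2 Fit with a control channel

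Consider now $N$ channels $y_I=a_I\theta+f_I(\delta)+\sigma_Ig_{0,I}$. The $a_I$ are known, the statistical errors are independent, and the summary (2) is given for each channel. For weights satisfying $\sum_Iw_Ia_I=1$, put
$$
\hat\theta_w=\sum_Iw_I\big(y_I-f_I(\hat\delta)+\operatorname{tr}\Delta_{2,I}\big),\qquad
\Delta_w^2=\sum_Iw_I^2\sigma_I^2+\Big|\sum_Iw_I\Delta_{1,I}\Big|^2 .
$$
If the weights are fixed in advance, the weighted sum is a single channel and Theorem 1 applies.

A fit chooses the weights from the reported derivatives, and quotes the post-fit error $\Delta_{\rm fit}=\min_w\Delta_w$. In general this precision cannot be guaranteed by any rule.

**Theorem 4.** *Take two channels $y_1=f_1(\delta)$ and $y_2=\theta+f_2(\delta)$, with no statistical error, Gaussian calibrations and $\dim\mathcal M=o(p^2)$. Fix $z>0$. For each $p$, take any rule whose expected length is at most $2z\Delta_{\rm fit}$ whenever both responses are linear. Its supremum failure probability over $\theta$, $\delta$ and quadratic responses tends to one as $p\to\infty$.*

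*Proof.* Draw $e,B,t,s,g'$ as before. Independently, draw $\lambda$ uniformly from $[1,2]$ and $r$ uniformly from a long interval. Set
$$
\begin{aligned}
f_1(\delta+x)&=c_1+e\cdot x,\\
f_2(\delta+x)&=c_2+r\,e\cdot x+\lambda\big[x^t(ee^t-B)x-2s\,x^tBg'\big],
\end{aligned}
$$
with $(\delta,c_1,c_2,\theta+c_2)$ independent and uniform on a large cube.

Write $Z=e\cdot g$, $r'=r+2\lambda Z$ and $U=\lambda(g+sg')$. The two gradients are $e$ and $r'e-2BU$, and $f_1(\hat\delta)=y_1+Z$. The summary is thus a function of
$$
\mathcal D=\big(e,\ Z,\ r',\ U,\ \hat\delta,\ y_1,\ f_2(\hat\delta),\ y_2\big).
$$
So is $\tilde\theta=y_2-f_2(\hat\delta)+r'Z$. The estimates following (13) give
$$
\tilde\theta-\theta=\lambda(1+Z^2)+o_P(1). \tag{16}
$$

Given $(\lambda,e,Z)$, we can replace $U$ by $\lambda tW$ and then by $tW$, exactly as in the previous proof. Taking the range of $r$ large enough, and then the cube large enough, makes $r'$ and the last four entries of $\mathcal D$ uniform and independent of the rest. The total cost is $o(1)$ in total variation.

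Hence $(\lambda,\mathcal D)$ is within $o(1)$ of $(\lambda,\mathcal D_0)$, where $\mathcal D_0$ is independent of $\lambda$ and is generated by linear responses with gradients $e$ and $re-2tBW$. For these responses $\Delta_{\rm fit}\le2t|BW|$. The average length of the interval under $\mathcal D_0$ is therefore at most $4zT^2\epsilon\to0$.

Given $\mathcal D_0$, the variable $\lambda(1+Z^2)$ has density at most one. Extending the interval by $\eta$ at both ends and using (16), we find an average coverage of at most $2\eta+o(1)$. Since $\eta$ is arbitrary, the result follows. ∎

### 3.3 Practical considerations

Both obstructions disappear if a bound on the curvature is added to the summary.

**Proposition 5.** *In the Gaussian $N$-channel model with quadratic responses, let $K_I\ge\|\Delta_{2,I}\|$. With probability at least $\Pr(\chi_N^2\le z^2)$,*
$$
|\hat\theta_w-\theta|\le z\Delta_w+(z^2+N)\sum_I|w_I|K_I \tag{17}
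$$
*holds simultaneously for all admissible weights, including fitted ones. For one fixed choice of weights, $N$ may be replaced by $1$ in both the probability and the factor $z^2+N$.*

*Proof.* Apply Lemma 2 to the polynomials (4) of the $N$ channels. The function $h(\zeta)=\sum_Iw_IF_I(m+V\zeta)$ is centred. Its quadratic part has matrix $\Lambda$ with $\|\Lambda\|\le\sum_I|w_I|K_I$, and $|\nabla h|\le\Delta_w$. Being centred, it satisfies
$$
h=\zeta\cdot\nabla h-\zeta^t\Lambda\zeta-\operatorname{tr}\Lambda .
$$
This gives (17) whenever $|\zeta|\le z$. For fixed weights, apply the same argument to the weighted sum alone. ∎

Under the power counting of [1], the last term of (17) is of higher order. It can also be measured, without computing $\Delta_2$, by random variations of all sources at once. Such variations are familiar from [16], and random rank-one probes are used for norm estimation in [17].

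Draw $k$ pairs of independent standard normal vectors $\xi_j,\xi_j'$. The simulations at $\hat\delta+\xi_j\pm\xi_j'$ determine $\xi_j^t\Delta_{2,I}\xi_j'$. Put
$$
K_I^2=\frac1{c_{k,\beta}}\sum_{j=1}^k\big(\xi_j^t\Delta_{2,I}\xi_j'\big)^2, \tag{18}
$$
where $c_{k,\beta}$ is the $\beta$-quantile of $\sum_{j\le k}Z_j^2Z_j'^2$ for independent standard normal $Z_j,Z_j'$.

Given $\xi_j'$, the $j$th probe is normal with standard deviation $|\Delta_{2,I}\xi_j'|$. This is at least $\|\Delta_{2,I}\|\,|u\cdot\xi_j'|$, where $u$ is a unit eigenvector for an eigenvalue of largest modulus. Thus $\Pr(K_I<\|\Delta_{2,I}\|)\le\beta$. Using (18) in (17) lowers the confidence level by at most $N\beta$, the probability now including the probes.

The bound (18) vanishes for a linear response. In general its mean square is $(k/c_{k,\beta})\|\Delta_{2,I}\|_F^2$. The prefactor does not depend on $p$ and tends to one as $k\to\infty$.

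For frequentist use, these results suggest reporting the following for each channel:

- the first derivatives, as in [1];
- the trace of $\Delta_{2,I}$, to be *subtracted* from the nominal response;
- one further number $K_I$, obtained from a theoretical bound or from (18).

## 4 Two examples of signal strength fit

Table 1 gives the half-width required by Theorems 1 and 3, obtained by evaluating (7) numerically. The missing derivatives cost little at the 68% level, but the cost grows quickly with the confidence level.

| Confidence level | 68.3% | 90% | 95% | 99.73% | $1-5.7\times10^{-7}$ |
|---|---|---|---|---|---|
| Response known to be linear | 1 | 1.64 | 1.96 | 3 | 5 |
| Summary only | 1.28 | 4.74 | 9.63 | 179 | $8.4\times10^5$ |

*Table 1: Half-width of the interval in units of $\Delta$.*

In both examples below, $\sigma=0$ and $p\to\infty$, and one has $\tau\to0$. The overall factor $\lambda$ cancels, so the uncertainties can be as small as desired.

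The first example concerns the sign of the shift. Take $\delta=0$ and
$$
f(x)=\lambda\sum_i\Big(\frac{x_i}{\sqrt p}+\frac{a\,x_i^2}{p}\Big).
$$
By the law of large numbers, $(\theta-\hat\theta_\kappa)/\Delta$ converges in law to $\mathcal N((1+\kappa)a,1)$ for $\lambda>0$. Since $a$ is arbitrary, every $\kappa\ne-1$ has worst-case coverage zero. For $a=1$, the interval with $z=1$ covers with probability 15.7% for $\kappa=1$, 47.7% for $\kappa=0$ and 68.3% for $\kappa=-1$.

The second example concerns the mixed derivatives. Take $\delta_i=p^{-1/2}$ and
$$
f(x)=\frac\lambda p\sum_{i\ne j}x_ix_j .
$$
Every one-at-a-time variation is exactly linear, so the choice of $\kappa$ is irrelevant. With $e=\delta$ we have $f(x)=\lambda[(e\cdot x)^2-|x|^2/p]$, and the coverage tends to $\mathcal C(z,1)$. This is 60.6% for $z=1$, 78.2% for $z=2$ and 90.5% for $z=5$. An apparent five-sigma deviation thus occurs in nearly one experiment out of ten.

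## 5 Conclusion

We have determined what a summary of quadratic systematic uncertainties can guarantee when the mixed derivatives are unknown. For one channel with an additive parameter of interest and Gaussian errors, the first-order error combined with the reversed second-order shift fails with probability at most $\alpha(z)$. As $p\to\infty$, no rule that is equally short for linear responses improves on this, even after $o(p^2)$ further fixed simulations. With the correction (9), the guarantee also holds asymptotically for many small sources with bounded sixth moments.

The limitation is more severe for a fit with a control channel. In the absence of statistical error, no fixed multiple of the post-fit error carries a positive guarantee uniformly in $p$. One additional number per channel suffices to construct valid intervals in both situations, and it can be obtained from a number of random simulations that does not grow with $p$. Responses of higher degree and Poisson statistics at low event numbers are not covered by our results.

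## A Properties of the coverage function

We prove Lemma 1. Put $\rho=\sqrt{1+\mu^2}$ and $x_\pm=R\pm z$. Then $x_+x_-=\rho^2$, $x_-\le\rho\le x_+$ and $\partial_zx_\pm=\pm x_\pm/R$.

*Concavity.* The density of $|Z+\mu|$ is $q(x)=\varphi(x-\mu)+\varphi(x+\mu)$. It satisfies $q'=-\psi q$, where $\psi(x)=x-\mu\tanh(\mu x)$. Denoting values at $x_\pm$ by subscripts, we find
$$
\partial_z\mathcal C=\frac{x_+q_++x_-q_-}{R},\qquad
R^2\,\partial_z^2\mathcal C=q_-P_--q_+P_+,\qquad P_\pm=x_\pm^2\psi_\pm-\frac{\rho^2}R .
$$

The function $\psi(x)/x$ is nondecreasing, and is positive for $x\ge\rho$. Hence $P_-\le P_+$ and $x_-\psi_-\le\rho\psi(\rho)$.

From $\sinh(\mu\rho)\ge\mu$ we get $\tanh(\mu\rho)\ge\mu/\rho$, and so $\rho\psi(\rho)\le1$. Therefore
$$
x_-^2\psi_-\le x_-\le x_-x_+/R=\rho^2/R,
$$
which means $P_-\le0$.

Finally $q_+\le q_-$, because the midpoint $R$ of $x_-$ and $x_+$ exceeds $\mu$. Combining these facts,
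$$
R^2\,\partial_z^2\mathcal C\le q_+(P_--P_+)\le0 .
$$
Thus $\mathcal C$ is concave in $z$. The bounded function $\alpha$ is a supremum of convex functions, so it is continuous on $(0,\infty)$.

*Large $z$.* With $X=Z+\mu$, we have $1-\mathcal C=\Pr(|X|>x_+)+\Pr(|X|<x_-)$. The first term is at most $2\Phi(-z)$, since $x_+\ge\mu+z$. For the second, we use
$$
x_-=\frac{\rho^2}{R+z}\le\frac{\rho^2}{2z},\qquad \mu-x_-\ge\tfrac12\min(\mu,z)-1 .
$$
These give three estimates for $z\Pr(|X|<x_-)$:

- for $\mu\ge z$, it is at most $z\Phi(1-z/2)$;
- for $2\le\mu\le z$, it is at most $(1+\mu^2)\varphi(\mu/2-1)$;
- on bounded sets of $\mu$, it converges uniformly to $(1+\mu^2)\varphi(\mu)$.

Consequently $z\alpha(z)\to\max_\mu(1+\mu^2)\varphi(\mu)=2\varphi(1)=\sqrt{2/(\pi e)}$. ∎

## B Non-Gaussian elementary uncertainties

We prove Theorem 2 by Lindeberg replacement for multilinear polynomials, a method developed in [18, 19]. Rescale so that the denominator of (5) equals one. The numbers $r_i=b_i^2+(\Delta_2^2)_{ii}$ then satisfy $r_i\le\tau$ and $\sum_ir_i\le1$. Implied constants may depend on $M$.

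*Reduction to multilinear polynomials.* Write $\Delta_2=D+\Omega$, where $D=\operatorname{diag}(d_i)$ and $\Omega$ has zero diagonal. The variable $h_i=g_i^2-1-\gamma_ig_i$ is centred, is uncorrelated with $g_i$, and has variance $s_i^2=k_i-1-\gamma_i^2$. With $b_i'=b_i+\gamma_id_i$, Eqs. (4) and (9) become
$$
\begin{aligned}
F&=b'\cdot g+g^t\Omega g+\sum_id_ih_i-\sigma g_0,\\
\Delta_*^2&=\sigma^2+|b'+2\Omega g+2Dg|^2+\sum_i\max(s_i^2-4,0)\,d_i^2 .
\end{aligned}
$$
Define
$$
\begin{aligned}
Q_0(g)&=\sigma^2+\sum_i\max(s_i^2,4)\,d_i^2+|b'+2\Omega g|^2,\\
Q(g)&=Q_0(g)-4\sum_i(\Omega^2)_{ii}(g_i^2-1).
\end{aligned}
$$
The polynomial $Q$ is multilinear. Moreover,
$$
\Delta_*^2-Q_0=4\,b'\cdot Dg+8\,g^t\Omega Dg+4\sum_id_i^2(g_i^2-1).
$$
These three terms and $Q_0-Q$ are centred, since $\Omega D$ has zero diagonal. Their variances are $O(\tau)$, since $d_i^2\le r_i$ and $(\Omega^2)_{ii}\le r_i$. Hence $\Delta_*^2-Q\to0$ in probability.

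*Replacement.* Replace the pairs $(g_i,h_i)$ one at a time by $(G_i,s_iG_i')$, where all the $G_i,G_i'$ are independent standard normal variables. The means and covariances agree, and the third absolute moments are bounded in terms of $M$.

The vector $(F,Q)$ is affine in the $i$th pair. The coefficient of $h_i$ is $(d_i,0)$, and that of $g_i$ is
$$
\Big(b_i'+2(\Omega g)_i,\quad 4(\Omega b')_i+8\sum_{j\ne i}(\Omega^2)_{ij}g_j\Big).
$$
This vector is independent of the $i$th pair. Its second moment is $O(r_i)$, because $(\Omega b')_i^2\le(\Omega^2)_{ii}|b'|^2$ and $(\Omega^4)_{ii}\le(\Omega^2)_{ii}$. It is affine in independent variables with bounded fourth moments, so its third absolute moment is $O(r_i^{3/2})$ at every stage of the replacement.

By Taylor's formula, the expectation of a fixed test function with three bounded derivatives changes in total by $O(\sum_ir_i^{3/2})=O(\sqrt\tau)$.

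Let $\tilde F$ be the polynomial obtained from $F$ after all replacements. It is centred, and $|\nabla\tilde F|^2\le Q_0(G)$. Theorem 1 gives
$$
\Pr\big(\tilde F^2>z'^2Q_0(G)\big)\le\alpha(z')\qquad\text{for all }z'>0. \tag{19}
$$

*Passage to the limit.* The pairs $(F,\Delta_*^2)$ are tight. Take a subsequence that realises the upper limit in the theorem and along which they converge in law to some $(Y_1,Y_2)$. Since $Q_0(G)-Q(G)\to0$ in probability, the replacement estimate shows that $(\tilde F,Q_0(G))$ has the same limit.

We check that $Y_2>0$ almost surely. After diagonalising $\Omega$, the variable $Q_0(G)$ is a sum of independent terms of the form $(a+cZ)^2$. For $u>0$,
$$
{\rm E}\,e^{-u(a+cZ)^2}=\frac{e^{-ua^2/(1+2uc^2)}}{\sqrt{1+2uc^2}}\le\frac1{\sqrt{1+2u(a^2+c^2)}} .
$$
Multiplying these bounds gives ${\rm E}e^{-uQ_0(G)}\le(1+2u\,{\rm E}Q_0(G))^{-1/2}$. The mean ${\rm E}Q_0(G)\ge\sigma^2+|b'|^2+4\|\Delta_2\|_F^2$ is bounded away from zero, because $|b|^2\le2|b'|^2+2M\|\Delta_2\|_F^2$. Passing to the limit and then letting $u\to\infty$ gives $\Pr(Y_2=0)=0$.

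For $0<z'<z$, the portmanteau theorem and (19) now give
$$
\limsup\Pr\big(F^2>z^2\Delta_*^2\big)\le\Pr\big(Y_1^2\ge z^2Y_2\big)\le\Pr\big(Y_1^2>z'^2Y_2\big)\le\alpha(z').
$$
Letting $z'\to z$ and using the continuity of $\alpha$ completes the proof. ∎
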